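# FACETS OF SUBMODULAR FLOW POLYHEDRA AND DUAL SOLUTIONS WITH DENOMINATOR $2^{O(\log^* n)}$

Claude

*Autonomous unpublished manuscript*

Giles conjectured that the facet inequalities of a full dimensional submodular flow polyhedron are totally dual integral. Frank and Tardos gave a counterexample in which halves are needed. We ask how large the denominators can become. Halves do not always suffice, already in dimension five. On the other hand, for full dimensional submodular flow polyhedra in $\mathbb R^n$, a single power of two of size $O(8^{\log^* n})$ serves as a common denominator for all integral objective functions. Whether a constant suffices is left open.

**Contents**

I. Preliminaries: 1. Introduction. 2. Notation, preliminaries.

II. Pair systems: 1. Rigid sets and balances. 2. Width and spread. 3. Reducing the spread.

III. Facet systems: 1. Irreducible vectors of normal cones. 2. The upper bound. 3. Failure of half-integrality.

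## Chapter I. PRELIMINARIES

### 1. Introduction

Edmonds and Giles (1977) proved that submodular flow systems are totally dual integral (TDI). Such a system usually has many redundant inequalities, and the resulting min–max theorem is sharpest when the dual solution uses facets only. Giles (1975) conjectured that, for a full dimensional polyhedron, this restriction never destroys integrality. He verified the conjecture for polymatroid intersections and for coverings of directed cuts.

Frank and Tardos (1988, Section VI.3) extended these cases to all full dimensional one-way submodular flow polyhedra, but disproved the general statement. Their example is the cone $\{x: x_2+x_1\ge0,\ x_2-x_1\ge0\}$, where the inequality $x_2\ge 0$ is half the sum of the two facet inequalities. They also showed that a supporting inequality of the system which does not define a facet is an integer or half-integer consequence of two others. Those two need not define facets either, so this does not control the final denominators.

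We ask what remains of the conjecture: *which denominators are needed when only facets may be used?*

Every facet of a full dimensional submodular flow polyhedron has a unique defining inequality with coefficients $0,\pm1$. These inequalities form the *facet system*. A system $Ax\le\beta$ is *$1/N$-TDI* if, for every integral $d$ for which $\max(dx: Ax\le\beta)$ is finite, the dual program has an optimal solution $y$ with $Ny$ integral. Logarithms are to base two, and $\log^* n$ is the number of times the logarithm must be applied to $n$ to reach a value at most $1$.

**Theorem 1.1.** *There is an absolute constant $c\in\mathbb Z_+$ such that the facet system of every full dimensional submodular flow polyhedron in $\mathbb R^n$ is $1/N(n)$-TDI, where*
$$N(n)=2^{\,3\log^* n+c}.$$

The function $N(n)$ grows more slowly than any fixed iterate of the logarithm. A version for polyhedra of lower dimension is given in Corollary III.2.1. The most obvious repair of Giles' conjecture, however, is false.

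**Theorem 1.2.** *For every $n\ge5$ there is a full dimensional integral submodular flow polytope in $\mathbb R^n$ whose facet system is not $1/2$-TDI.*

By the example of Frank and Tardos, a denominator that works for all these polyhedra must be even. For $n\ge5$ the least one therefore lies between $4$ and $O(8^{\log^* n})$. We do not know whether it is bounded, and the constant $c$ given by our proof is very large.

Dual solutions whose denominators are powers of two were studied in general by Abdi, Cornuéjols, Guenin and Tunçel (2021). Their motivation was Seymour's dyadic conjecture on ideal clutters; see Alghasi, Guenin and Tunçel (2026) for recent work. The closest result to ours is due to Chervet, Grappe and Vallée (2025). They proved that systems with a totally equimodular $0,\pm1$ matrix are totally dual dyadic, and they determined the Hilbert bases of simplicial box-TDI cones. Their description shows that denominator $4$ suffices in our problem when the normal cones are simplicial. In general, the normal cones of a submodular flow polyhedron are not simplicial and its facet matrix is not totally equimodular.

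The proof has two independent parts. Chapter II solves a balancing problem on acyclic digraphs whose nodes come in pairs. Its main step doubles the denominator three times and replaces a width parameter $D$ by $O(\log^3 D)$. Chapter III shows that every irreducible integral vector of a normal cone gives rise to such a balancing problem, and it contains the counterexample.

### 2. Notation, preliminaries

Let $G=(V,E)$ be a digraph, possibly with loops and parallel edges. For $\pi\in\mathbb R^V$ define $\partial\pi\in\mathbb R^E$ by $\partial\pi(uv)=\pi(v)-\pi(u)$. For $X\subseteq V$ put $\lambda_X=\partial\chi_X$. This vector is $1$ on the edges entering $X$, is $-1$ on the edges leaving $X$, and is $0$ elsewhere.

Let $b:2^V\to\mathbb R\cup\{\infty\}$ be submodular with $b(\emptyset)=b(V)=0$. Then
$$Q(G;b)=\{x\in\mathbb R^E:\ \lambda_Xx\le b(X)\text{ for every }X\subseteq V\}$$
is a submodular flow polyhedron. The usual definition also allows capacities and crossing submodular functions, but this adds no further non-empty polyhedra.

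**Proposition 2.1** (Frank and Tardos (1988), Propositions V.2.4, V.4.3, V.5.1, V.5.3). *Every non-empty submodular flow polyhedron has the form $Q(G;b)$. Submodular flow polyhedra are closed under coordinate projection, intersection with a box, and direct sum.*

Given a preorder $\succeq$ on $V$, a function $\pi$ is *monotone* if $u\succeq v$ implies $\pi(u)\ge\pi(v)$. A set $X$ is a *filter* if $\chi_X$ is monotone. Decomposing monotone functions into level sets gives
$$K(G,\succeq):=\{\partial\pi:\ \pi\text{ monotone}\}=\operatorname{cone}(\lambda_X:\ X\text{ a filter}).$$

The sets $X$ that are tight at a point $z\in Q(G;b)$ are closed under union and intersection, and include $\emptyset$ and $V$. They are therefore the filters of a preorder, and the normal cone at $z$ is $K(G,\succeq)$. If $Q(G;b)$ is full dimensional, this cone is pointed and its extreme rays correspond to the facets containing $z$.

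An *extreme vector* of a pointed rational cone is a primitive integral vector on an extreme ray. A non-zero integral vector of the cone is *irreducible* if it is not the sum of two such vectors. Every integral vector of the cone is a sum of irreducible ones. For the role of these notions in total dual integrality, see Giles and Pulleyblank (1979) and Schrijver (1981).

The *width* of a partially ordered set is the largest size of an antichain. We use the theorem of Dilworth (1950) that a set of width $w$ can be partitioned into $w$ chains. We also use the local lemma in the following form.

**Local Lemma 2.2** (Erdős and Lovász (1975); see Alon and Spencer (2016)). *Suppose that each of finitely many events has probability at most $P$ and is mutually independent of all but at most $\Delta$ of the others. If $eP(\Delta+1)\le1$, then with positive probability none of them occurs.*

## Chapter II. PAIR SYSTEMS

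### 1. Rigid sets and balances

A *pair system* $J$ is a finite family of disjoint two-element sets, called *pairs*, together with some arcs. The elements of a pair are its *sides*, and an arc leads from a side of one pair to a side of another. We require that shrinking every pair gives an acyclic digraph.

We write $p>q$, and say that $p$ is *above* $q$, if $p\ne q$ and this digraph has a path from $p$ to $q$. Antichains, width and components refer to the shrunk digraph.

Every set of pairs, with the arcs it induces, is again a pair system. A set $R$ of pairs is *convex* if $p>q>p'$ and $p,p'\in R$ imply $q\in R$. The order of a convex subsystem agrees with the order inherited from $J$.

A set $A$ of sides is *closed* if no arc enters it. A pair $p$ is *loose* for a closed set $A$ if either

- $p\cap A=\emptyset$ and $A\cup p$ is closed, or
- $p\subseteq A$ and $A-p$ is closed.

A closed set with no loose pair is *rigid*. An *$N$-balance* is a list of $N$ rigid sets, repetitions allowed, in which the two sides of each pair occur equally often.

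Let $r(J)$ be the least $r$ for which $J$ has a $2^r$-balance. By repetition, $J$ then has a $2^{r'}$-balance for every $r'\ge r$. The empty system has $r=0$. Let $r^*(J)$ be the maximum of $r$ over the convex subsystems of $J$.

A *colouring* of a convex set $R$ makes one side of each pair of $R$ red and the other blue, so that the ends of every arc within $R$ have the same colour. An antichain can be coloured arbitrarily.

Fix a coloured convex set $R$. A pair outside $R$ is *lower* if it is below a pair of $R$, and *upper* if it is above one. By convexity it cannot be both.

- A lower pair $p$ *sees* a colour if an arc leads from a side of that colour to a pair $q\notin R$ with $q\ge p$.
- An upper pair $p$ *sees* a colour if an arc leads from a pair $q\notin R$ with $q\le p$ to a side of that colour.

The *red residual* $J_{\rm red}$ arises from $J$ by deleting $R$, the lower pairs that see blue, and the upper pairs that see red. The blue residual is defined with the colours exchanged. Note that a pair which sees both colours belongs to neither residual.

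**Proposition 1.1.** $r(J)\le1+\max(r(J_{\rm red}),r(J_{\rm blue}))$.

**Proof.** Let $A_0$ consist of the red sides and of both sides of every upper pair that sees red. For a rigid set $A'$ of $J_{\rm red}$, we claim that $A=A_0\cup A'$ is rigid in $J$.

An arc with head in $A_0$ has its tail at a red side or in an upper pair that sees red. So its tail is in $A_0$. An arc with head in $A'$ cannot start at a blue side or in a lower pair that sees blue, because the pair containing its head would then be lower and see blue. Its tail is thus in $A_0$ or in a pair of $J_{\rm red}$, and in the latter case it is in $A'$. Hence $A$ is closed.

It remains to exclude loose pairs.

- A pair of $R$ has exactly one side in $A$.
- An upper pair that sees red lies in $A$ and sends an arc into $A_0$.
- A lower pair that sees blue is disjoint from $A$ and receives an arc from outside $A$.
- A pair of $J_{\rm red}$ that is loose for $A$ would be loose for $A'$.

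This proves the claim.

Now take $N$-balances of both residuals and extend their members in this way. Each side of a pair of $R$ occurs in exactly $N$ of the $2N$ resulting sets. The two sides of any other pair occur equally often within each half of the list. □

Taking a single pair for $R$ shows by induction that $r(J)\le|J|$. In particular, $r(J)$ is finite.

**Proposition 1.2.** (a) *$r(J)$ is at most the largest value of $r$ on a component of $J$.*

(b) *If $J$ is partitioned into $U$ and $L$ with no arc from $L$ to $U$, then $r^*(J)\le r^*(U)+r^*(L)$.*

**Proof.** For (a), take balances of equal length in the components and form their unions term by term.

For (b), a convex subset of $J$ meets $U$ and $L$ in convex sets, so it suffices to bound $r(J)$. Take a $2^{r^*(U)}$-balance of $U$ and let $A$ be one of its members. Delete from $L$ every pair that receives an arc from a side of $U$ outside $A$, together with all pairs below it. The remainder $L_A$ is convex in $L$. Replace $A$ by the sets $A\cup A'$, where $A'$ runs through a $2^{r^*(L)}$-balance of $L_A$.

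These sets are closed. Each deleted pair is disjoint from $A\cup A'$ and receives an arc from outside it. A loose pair in $U$ or in $L_A$ would be loose for $A$ or for $A'$, respectively. So the sets are rigid, and the two sides of every pair occur equally often. □

### 2. Width and spread

We first show that long chains cause no difficulty.

**Proposition 2.1.** *If $J$ has width one, then $r(J)\le2$.*

**Proof.** The pairs form a chain. Starting at the top, partition it into intervals $W_1,\dots,W_k$, taking each to be as long as possible subject to having a colouring. Fix these colourings. Let $i$ be the least index such that either $i=k$ or the first pair of $W_{i+1}$ sees both colours of $W_i$.

Apply Proposition 1.1 with $R=W_i$. Every lower pair sees both colours. If $i=1$, both residuals are therefore empty.

Suppose $i>1$. The first pair $p$ of $W_i$ sees only one colour of $W_{i-1}$. Both sides of $p$ receive arcs from $W_{i-1}$, since otherwise the colouring of $W_{i-1}$ would extend to $p$. Hence the first pair of $W_{i-1}$, and every pair above it, sees both colours of $W_i$. Each residual is thus contained in $W_{i-1}$, and so has a colouring. Applying Proposition 1.1 to a residual, with $R$ the whole residual, shows that it has $r\le1$. □

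For an antichain $I$ and a pair $p$, let $I(p)$ be the set of members of $I$ that are equal or comparable to $p$. If $I$ has maximum size, then
$$|K|\le\Big|\bigcup_{p\in K}I(p)\Big|\qquad\text{for every antichain }K.\tag{2.1}$$
Indeed, otherwise exchanging this union for $K$ would enlarge $I$.

Every pair outside a maximum antichain is upper or lower. So each residual of a coloured maximum antichain consists of an *upper part* and a *lower part*. Both parts are convex in $J$, although their union need not be, and no arc leads from the lower part to the upper part.

**Proposition 2.2.** *If $J$ has width at most $w$, then $r^*(J)\le2^{w+1}-1$.*

**Proof.** Convex subsystems also have width at most $w$, so it suffices to bound $r(J)$. We use induction on $w$. By Proposition 2.1 we may assume that the width is exactly $w\ge2$.

Choose a maximum antichain $I$ with as few upper pairs as possible. The upper pairs have width at most $w-1$, because an antichain of size $w$ among them would have fewer upper pairs than $I$.

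Partition $J$ into chains $P_1,\dots,P_w$. Each contains one member of $I$. Colour the member in $P_1$ so that the highest lower pair of $P_1$, if there is one, sees red. Then all lower pairs of $P_1$ see red. In the same way make all lower pairs of $P_2$ see blue, and colour the rest of $I$ arbitrarily.

The lower part of each residual misses one of the chains. So both parts have width at most $w-1$, and Propositions 1.1 and 1.2 give $r(J)\le1+2(2^w-1)$. □

The *spread* of $J$ is the largest width of a set of the form $\{q:q\ge p\}$ or $\{q:q\le p\}$. It does not increase on passing to a convex subsystem. Put
$$f(D)=\sup(r(J):\ J\text{ has spread at most }D).$$

**Proposition 2.3.** *$f(D)$ is finite for every positive integer $D$.*

**Proof.** Let $J$ have spread at most $D$ and let $I$ be a maximum antichain. Then $1\le|I(p)|\le D$ for every pair $p$. Let $U_j$ consist of the upper pairs with $|I(p)|=j$, and let $L_j$ consist of the other pairs with $|I(p)|=j$.

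Along an arc between upper pairs the set $I(p)$ can only shrink. Along an arc between the other pairs it can only grow. Thus no arc goes backwards in the sequence
$$U_D,\dots,U_1,L_1,\dots,L_D,$$
and each of these layers is convex. Moreover, $I(p)$ is constant on each component of a layer. By (2.1) such a component has width at most $D$. Propositions 1.2 and 2.2 now give $r(J)\le2D\cdot2^{D+1}$. □

### 3. Reducing the spread

**Proposition 3.1.** *Let $I$ be an antichain in a pair system of spread at most $D$, where $D\ge1$. Let $m$ be a positive integer with $2^m\ge11mD$. Then $I$ has a colouring in which every pair $p\notin I$ with $|I(p)|\ge m$ sees both colours.*

**Proof.** Among the pairs with $|I(p)|\ge m$, it suffices to treat the maximal lower ones and the minimal upper ones. For each such $p$ select $m$ members of $I(p)$. In each selected member, choose a side at which a path to $p$ starts or a path from $p$ ends. If the $m$ chosen sides do not all have the same colour, then $p$ sees both colours.

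Colour the members of $I$ independently and uniformly. The sides chosen for $p$ all get the same colour with probability $2^{1-m}$. The lower pairs being treated form an antichain, and so do the upper ones. Hence each member of $I$ is selected at most $2D$ times, and each bad event is mutually independent of all but at most $2mD-1$ others. Since $e\,2^{1-m}\cdot2mD\le1$, the Local Lemma applies. □

Colouring a maximum antichain in this way simplifies both parts of each residual. Treating the parts separately by Proposition 1.2 would double the bound on $r$ at every step. Two further colourings allow us to treat them together.

**Proposition 3.2.** *If $D$ and $m$ are positive integers with $2^m\ge22mD$, then $f(D)\le3+f(m^3)$.*

**Proof.** Let $J$ have spread at most $D$. We apply Proposition 1.1 three times, and show that the final residual has spread at most $m^3$ whichever residual is taken at each stage.

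*Step 1: a maximum antichain.* Colour a maximum antichain $I$ of $J$ according to Proposition 3.1. Let $J_1$ be a residual, with upper part $U$ and lower part $L$. Every $p\in J_1$ has $|I(p)|<m$.

If $p,q\in L$ and $q\ge p$, then $I(q)\subseteq I(p)$. The same inclusion holds if $p,q\in U$ and $q\le p$. Since $U$ and $L$ are convex in $J$, (2.1) gives
$$\{q\in L:q\ge p\}\text{ has width less than }m\quad\text{for }p\in L,\tag{3.1}$$
$$\{q\in U:q\le p\}\text{ has width less than }m\quad\text{for }p\in U.\tag{3.2}$$
An antichain of $J_1$ meets each of $U$ and $L$ in an antichain of $J$. So $J_1$ has spread at most $2D$.

*Step 2: the maximal pairs.* Colour the antichain of maximal pairs of $J_1$ according to Proposition 3.1, used with $2D$ in place of $D$. A residual $J_2$ is convex in $J_1$, and each of its pairs is below fewer than $m$ maximal pairs of $J_1$. We claim that, in $J_2$,
$$\{q:q\ge p\}\text{ has width less than }m^2\quad\text{for every }p.\tag{3.3}$$

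Let $K$ be an antichain in this set. If $K$ meets $L$, then $p\in L$, and $|K\cap L|\le m-1$ by (3.1). Each member of $K\cap U$ is below a maximal pair of $J_1$, and this pair lies in $U$ and is above $p$. There are at most $m-1$ such maximal pairs. By (3.2), each is above at most $m-1$ members of $K\cap U$. Hence $|K|\le(m-1)+(m-1)^2<m^2$.

*Step 3: the minimal pairs.* The spread of $J_2$ is at most $2D$. Colour the antichain of its minimal pairs according to Proposition 3.1. A residual $J_3$ is convex in $J_2$, so it inherits (3.3).

Each $p\in J_3$ is above fewer than $m$ minimal pairs of $J_2$, and every $q\le p$ in $J_3$ is above one of them. Applying (3.3) to these minimal pairs shows that $\{q\in J_3:q\le p\}$ has width less than $m^3$. So $J_3$ has spread at most $m^3$. □

**Theorem 3.3.** *There is an absolute constant $c$ such that $r(J)\le3\log^*n+c$ for every pair system $J$ with at most $n$ pairs.*

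**Proof.** For real $x\ge1$ put $F(x)=f(\lfloor x^4\rfloor)$. This function is non-decreasing, and it is finite by Proposition 2.3. There is an $x_0\ge2$ such that, for all $x\ge x_0$, the integer $m=\lceil8\log x\rceil$ satisfies
$$2^m\ge22mx^4\qquad\text{and}\qquad m^3\le(\log x)^4.$$
By Proposition 3.2, $F(x)\le3+F(\log x)$ for $x\ge x_0$. Therefore $r(J)\le F(n)\le3\log^*n+F(x_0)$. □

## Chapter III. FACET SYSTEMS

### 1. Irreducible vectors of normal cones

**Theorem 1.1.** *Let $K=K(G,\succeq)\subseteq\mathbb R^n$ be pointed and let $d$ be an irreducible vector of $K$. There is a pair system $J$ with at most $n-1$ pairs such that, whenever $J$ has an $N$-balance, $Nd$ is the sum of $N$ extreme vectors of $K$.*

**Proof.** We begin with three reductions.

First, consider the smallest face of $K$ containing $d$. Its preimage in the cone of monotone functions is a face of that cone, and hence is the cone of monotone functions of a larger preorder. Extreme vectors of a face are extreme vectors of $K$. So we may assume that $d$ is in the relative interior of $K$.

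Second, shrinking the equivalence classes of the preorder does not change $K$. So we may assume that $\succeq$ is a partial order.

Third, delete all loops, on which $K$ vanishes, and then all isolated nodes of $G$. This is harmless because a monotone function on a subset of $V$ extends to $V$.

Call the connected components of $G$ *blocks*. Each block has at least two nodes, and $\partial\pi=0$ if and only if $\pi$ is constant on every block. A linear map carries the relative interior of a cone onto the relative interior of its image. Hence $d=\partial\pi_0$ for some $\pi_0$ that is *strictly* monotone, that is, $\pi_0(u)>\pi_0(v)$ whenever $u\succ v$.

**Claim 1.** *$\lambda_X\ne0$ for every filter $X$ other than $\emptyset$ and $V$.*

*Proof.* Otherwise $X$ is a union of blocks. Monotone functions on $X$ and on $V-X$ combine into a monotone function on $V$ once a large constant is added on $X$. Adding this constant does not affect $\partial$. So $K=K_1\times K_2$, where $K_1$ and $K_2$ are the cones defined by $X$ and $V-X$.

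Both cones are pointed. Neither is $\{0\}$, because the two ends of any edge are separated by some filter. As $d=(d_1,d_2)$ is relatively interior, both $d_1$ and $d_2$ are non-zero. This contradicts irreducibility. □

**Claim 2.** *Some block has the form $\{s,t\}$ with $d=\lambda_{\{s\}}$. After adding a constant to $\pi_0$, we have $\pi_0(s)=1$ and $\pi_0(t)=0$, and on every other block $\pi_0$ is a constant strictly between $0$ and $1$.*

*Proof.* The conditions that $\pi$ is monotone and $\partial\pi=d$ form a totally unimodular system with integral right-hand side. Let $\pi$ be an integral solution with minimum $0$. Then $d$ is the sum of the vectors $\lambda_X$ over the level sets $X=\{v:\pi(v)\ge i\}$, $1\le i\le\max\pi$. By Claim 1, pointedness and irreducibility, this sum has only one term. So every integral solution is, up to a constant, the characteristic vector of a filter.

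Fix a filter $T$ with $\lambda_T=d$. Say that a block is *split* if it meets both $T$ and $V-T$. Any two solutions differ by a constant on each block. Hence all $0$–$1$ solutions agree with $\chi_T$ on every split block. Since $d\neq0$, there is a split block $B_0$. Choose $t\in B_0-T$ and put
$$\Phi=\{\pi:\ \pi\text{ monotone},\ \partial\pi=d,\ \pi(t)=0\}.$$
This polyhedron is integral, and its integral points are the $0$–$1$ solutions. So it is their convex hull. Thus $\Phi\subseteq[0,1]^V$, and all members of $\Phi$ agree with $\chi_T$ on every split block.

Normalize $\pi_0$ to lie in $\Phi$. Being strictly monotone, it stays in $\Phi$ when a small constant of either sign is added on a block $B\ne B_0$. Therefore $B$ is not split, and $\pi_0$ is a constant in $(0,1)$ on $B$.

It follows that $d=\lambda_{B_0\cap T}$. The nodes of $B_0\cap T$ have $\pi_0=1$, so they are maximal. Each of them is then a filter by itself, and $d$ is the sum of the corresponding non-zero vectors. Hence $B_0\cap T$ is a single node $s$. Likewise, each $v\in B_0-T$ is minimal, and $d$ is the sum of the vectors $\lambda_{V-v}$ over these nodes. Hence $B_0-T=\{t\}$. □

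**Claim 3.** *The node $s$ is the greatest element of $V$, and $t$ is the least.*

*Proof.* Suppose that $u\ne s$ is maximal, so that $\{u\}$ is a filter. If $u=t$, then $-d=\lambda_{\{t\}}\in K$, contrary to pointedness. Otherwise let $B$ be the block of $u$ and put
$$Z=\{v:\pi_0(v)>\pi_0(u)\}\cup(B-u).$$
By strict monotonicity $Z$ is a filter. It consists of $s$, the set $B-u$, and some whole blocks. Therefore $d=\lambda_Z+\lambda_{\{u\}}$, and both terms are non-zero by Claim 1. This contradicts irreducibility. Reversing the order and the edges gives the assertion about $t$. □

We now define $J$. Divide every block other than $\{s,t\}$ arbitrarily into two non-empty sets, which become the sides of a pair. Draw an arc from a side $\sigma$ to a side $\tau$ if $u\succ v$ for some $u\in\sigma$ and $v\in\tau$. The function $\pi_0$ is constant on each pair and strictly decreases along arcs, so $J$ is a pair system. Every block contains an edge, so $J$ has at most $n-1$ pairs.

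For a closed set $A$, let $X_A$ be the union of $\{s\}$ and the sides in $A$. This is a filter.

**Claim 4.** *If $A$ is rigid, then $\lambda_{X_A}$ is an extreme vector.*

*Proof.* Write $X=X_A$. Suppose that $\lambda_X=\partial\pi_1+\partial\pi_2$, where $\pi_1$ and $\pi_2$ are monotone and vanish at $t$. Then $\pi:=\pi_1+\pi_2=\chi_X+h$, where $h$ is constant on each block and zero on $\{s,t\}$. By Claim 3, $0\le\pi\le1$.

Suppose that $h$ is positive somewhere. Among the blocks on which it is positive, take one, $B$, with the largest value of $\pi_0$. Since $\pi\le1$, the block $B$ is disjoint from $X$. If $u\succ v\in B$, then $\pi(u)>0$ and $h(u)\le0$, so $u\in X$. Thus the pair formed from $B$ is loose, a contradiction. The symmetric argument shows that $h$ is nowhere negative.

So $\pi=\chi_X$. Since $0\le\pi_i\le\pi_i(s)$ for $i=1,2$, each $\pi_i$ equals $\pi_i(s)$ on $X$ and $0$ elsewhere. Hence $\lambda_X$ spans an extreme ray. It is primitive because its entries are $0,\pm1$. □

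Finally, let $A_1,\dots,A_N$ be a balance of $J$. The function $\sum_i\chi_{X_{A_i}}-N\chi_{\{s\}}$ is constant on each block. Hence $\sum_i\lambda_{X_{A_i}}=Nd$. □

**Remark.** After the reductions, $K$ is the cone over a projection of an order polytope in the sense of Stanley (1986). A balance writes $d$ as a barycentre of vertices of this projection. This resembles the theorem of Dobbins (2015) on barycentres of points in low dimensional faces, which we do not use.

### 2. The upper bound

**Proof of Theorem I.1.1.** Let $Q=Q(G;b)\subseteq\mathbb R^n$ be full dimensional, let $d$ be integral, and let $z\in Q$ maximize $dx$. Then $d$ lies in the normal cone $K$ at $z$, which is pointed and has the form $K(G,\succeq)$. Write $d$ as a sum of irreducible vectors of $K$.

Put $N=N(n)$, with the constant $c$ of Theorem II.3.3. By that theorem, every pair system with at most $n$ pairs has an $N$-balance. Applying Theorem III.1.1 to each summand shows that $Nd$ is a non-negative integral combination of extreme vectors of $K$. These vectors are rows of the facet system that are tight at $z$. Dividing the coefficients by $N$ gives a dual solution, and it is optimal by complementary slackness. □

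In the next statement, the dual variables of equations may have either sign.

**Corollary 2.1.** *Every submodular flow polyhedron $Q$ of dimension $k\ge1$ has a $1/N(k)$-TDI description with coefficients $0,\pm1$, consisting of linearly independent equations and one inequality for each facet.*

**Proof.** Write $Q=Q(G;b)$. The sets tight at a relatively interior point are the filters of a preorder. Their characteristic vectors span the functions that are constant on its equivalence classes. Hence the affine hull of $Q$ is a translate of the space of circulations in the digraph obtained from $G$ by shrinking these classes.

Let $F$ be a maximal forest of that digraph. The affine hull is given by equations expressing each $x(e)$, $e\in F$, as a constant plus a $0,\pm1$ combination of the coordinates in $E-F$. By Proposition I.2.1, the projection $Q'$ of $Q$ to $\mathbb R^{E-F}$ is a submodular flow polyhedron. It is full dimensional, and $|E-F|=k$.

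Take these equations together with the facet system of $Q'$. Subtracting integral multiples of the equations turns any integral objective into an integral objective on $E-F$. Now apply Theorem I.1.1 to $Q'$. □

### 3. Failure of half-integrality

Every balancing problem occurs in a submodular flow polyhedron.

**Proposition 3.1.** *Let $J$ be a pair system with $k$ pairs. There are a full dimensional submodular flow cone in $\mathbb R^{k+1}$ and an integral objective $d$, maximized at the origin, with the following property. For every $N$, the dual program of the facet system has an optimal solution $y$ with $Ny$ integral if and only if $J$ has an $N$-balance.*

**Proof.** Let $V$ consist of the sides and two new nodes $s,t$. Let $\succeq$ be the partial order generated by the arcs, with tails above heads, and with $s$ greatest and $t$ least. Let $G$ have the edge $ts$ and one edge between the two sides of each pair. Put $b=0$ on the filters and $b=\infty$ elsewhere.

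The normal cone of $Q(G;b)$ at the origin is generated by the vectors $\lambda_{A\cup\{s\}}$ with $A$ closed. All of them equal $1$ on the edge $ts$. So the normal cone is pointed, and $Q(G;b)$ is full dimensional.

If $A$ is rigid, its vector is extreme, by the proof of Claim 4. If $p$ is loose for $A$, then adding either side of $p$ to $A-p$ gives a closed set. The vector of $A$ is the midpoint of the two distinct vectors so obtained. (This is the half-integer case (3.2) of Proposition VI.3.2 in Frank and Tardos (1988).) Hence the rows of the facet system are exactly the vectors of the rigid sets.

Take $d=\lambda_{\{s\}}$. All right-hand sides are zero, so every feasible dual solution is optimal. A list of rows sums to $Nd$ precisely when it has $N$ terms and the corresponding rigid sets contain the two sides of each pair equally often. □

**Proposition 3.2.** *The system with pairs $i=\{i^+,i^-\}$, $i=1,2,3,4$, and arcs*
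$$1^+\to2^+,\quad2^+\to3^+,\quad1^+\to3^-,\quad3^-\to4^+,\quad2^-\to4^-,\quad1^-\to4^+$$
*has no $2$-balance.*

**Proof.** Suppose that $A,B$ is a balance. Let $m_i\in\{0,1,2\}$ be the number of occurrences of either side of pair $i$. Consecutive pairs are joined by an arc, so $m_1\ge m_2\ge m_3\ge m_4$.

If no $m_i$ equals $1$, then $A$ is a union of initial pairs. The last of these is loose, or pair $1$ is loose if $A=\emptyset$. So the pairs with $m_i=1$ form a non-empty interval $R=[i,j]$. Earlier pairs lie in both $A$ and $B$, and later pairs meet neither.

Each side in $R$ belongs to exactly one of $A$ and $B$. Write $\sigma\sim\tau$ if two such sides belong to the same set. Since $A$ and $B$ are closed, the ends of every arc within $R$ are equivalent. Rigidity gives two further conditions.

(a) We have $i^+\not\sim i^-$ and $j^+\not\sim j^-$. Otherwise pair $i$ could be added to one of the sets, or pair $j$ could be removed from one.

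(b) If $j<4$, the tails of the arcs from $R$ to pair $j+1$ are not all equivalent. Otherwise that pair could be added to one of the sets. Similarly, if $i>1$, the heads of the arcs from pair $i-1$ to $R$ are not all equivalent.

Consecutive pairs are joined by only one arc, so (b) excludes $i=j$. The six remaining intervals are excluded as follows.

| $R$ | Consequence | Contradicts |
|---|---|---|
| $[1,2]$ | $1^+\sim2^+$ | (b) at pair $3$ |
| $[2,3]$ | $2^+\sim3^+$, so $2^-\sim3^-$ by (a) | (b) at pair $4$ |
| $[3,4]$ | $3^-\sim4^+$, so $3^+\sim4^-$ by (a) | (b) at pair $2$ |
| $[1,3]$ | $3^+\sim2^+\sim1^+\sim3^-$ | (a) |
| $[2,4]$ | $2^-\sim4^-$, so $2^+\sim4^+\sim3^-$ by (a) | (b) at pair $1$ |
| $[1,4]$ | $1^+\sim3^-\sim4^+\sim1^-$ | (a) |

□

**Proof of Theorem I.1.2.** Propositions 3.1 and 3.2 give a cone in $\mathbb R^5$ and an objective $d$ with no half-integral optimal dual solution. Intersect the cone with $[-1,1]^5$, take the direct sum with $[-1,1]^{n-5}$, and extend $d$ by zeros. By Proposition I.2.1 the result is a full dimensional submodular flow polytope. Its defining data are integral, so it is integral by the theorem of Edmonds and Giles (1977).

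The origin is still optimal, and the new inequalities are slack there. So no optimal dual solution uses them. □

In this example the objective does have a quarter-integral dual solution. List the edge $ts$ first and then the edges $i^-i^+$. In terms of facet normals,
$$4(1,0,0,0,0)=(1,0,1,-1,1)+(1,0,-1,-1,1)+2(1,0,0,1,-1).$$

**Remark 3.3.** By Theorem III.1.1 and Proposition 3.1, an integer $N$ works for all full dimensional submodular flow polyhedra if and only if every pair system has an $N$-balance. We know of no pair system without a $4$-balance.
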